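# The Linear-Oracle Complexity of Non-Convex Compositional Frank–Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods for minimizing $F(f(x))$ over a compact convex set, with $F$ convex and Lipschitz and $f:\mathbb R^d\to\mathbb R^n$ smooth, reach a generalized Frank–Wolfe gap $\epsilon$ in $O(\epsilon^{-2})$ calls to a generalized linear minimization oracle. That oracle usually has to be simulated by ordinary linear minimizations. We show that in high dimension the number of ordinary linear minimizations needed is
$$\Theta\big(\epsilon^{-2}+n^{2/3}\epsilon^{-5/3}\big)$$
for $n\le\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$, and $\tilde\Theta(\epsilon^{-3})$ for larger $n$. A deterministic method with one linear minimization per iteration attains the first bound, and it keeps this count under heavy-tailed noise with high probability. The lower bound holds for every randomized algorithm, even one that knows $F$ and $f$ completely. The generalized oracle can therefore be replaced at constant overhead exactly when $n=O(\epsilon^{-1/2})$.

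## 1 Introduction

Worst-group risk, conditional value at risk (CVaR), and exact penalties for nonlinear constraints all lead to
$$\min_{x\in\mathcal X}\ \varphi(x):=F(f(x)),\tag{1}$$
with $\mathcal X\subset\mathbb R^d$ convex and compact, $f:\mathcal X\to\mathbb R^n$ smooth, and $F$ convex but not differentiable.

Vladarean et al. (2023) extended Frank–Wolfe to (1) with a *generalized linear minimization oracle* (GLMO), which returns a minimizer over $\mathcal X$ of $F$ composed with an affine map. Chayti and Fakhouri (2026) extended their method to sampled, heavy-tailed inner maps. Both analyses count GLMO calls.

**Why count linear minimizations.** On sets such as the nuclear-norm ball, the cheap operation is the ordinary linear minimization oracle (LMO), and a GLMO call is a semidefinite program. Chayti and Fakhouri obtain $O(\epsilon^{-6})$ LMO calls by solving each GLMO problem separately. Yet in three of their four experiments the best method uses only two to eight linear minimizations per update, a regime outside their theory. This raises the question of how many LMO calls a GLMO call is worth over a whole run.

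**Contributions.** With all problem constants equal to one, the LMO complexity of (1) is
$$\Theta\big(\epsilon^{-2}+n^{2/3}\epsilon^{-5/3}\big)\tag{2}$$
until it saturates, up to logarithms, at $\epsilon^{-3}$.

1. We give a method with one LMO call per iteration that attains (2) (Theorem 1). It rewards the weights of its atoms for spanning a large volume in the metric of the current Jacobian.
2. We prove a matching lower bound for randomized algorithms with unlimited access to $F$ and $f$ (Theorem 2). The second term of (2) is caused by the nonlinearity of $f$. It measures how quickly a changing Jacobian can make earlier LMO answers useless.
3. Under heavy-tailed noise, the same LMO count suffices with high probability (Corollary 2). For fixed $n$ and finite variance, the method uses $O(\epsilon^{-2})$ LMO calls and $\tilde O(\epsilon^{-4})$ samples.

**Related work.** Existing tools give $\tilde O(\min\{n,1/\epsilon\}\,\epsilon^{-2})$ LMO calls. The factor $n$ comes from solving each GLMO problem in the dual, as Vladarean et al. (2023) suggest, by cutting planes with accuracy certificates (Nemirovski et al., 2010). The factor $1/\epsilon$ comes from smoothing $F$ and running non-convex Frank–Wolfe (Lacoste-Julien, 2016). At $n=1/\epsilon$ both give $\epsilon^{-3}$, whereas (2) gives $\epsilon^{-7/3}$.

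LMO complexity has been studied mostly for convex objectives. Lower bounds appear in Jaggi (2013), Lan (2013), Grimmer and Liu (2026), and Zhao (2026). Upper bounds for non-smooth objectives appear in Thekumparampil et al. (2020). For non-convex objectives, Buzaglo and Kornowski (2026) bound from below the number of stochastic gradients needed for a small Frank–Wolfe gap, which is a different resource. We know of no earlier tight LMO bound for (1).

Several of our tools are borrowed:

- Re-optimizing over a pool of atoms goes back to Holloway (1974).
- Lemma 2 adapts the volume inequality behind the inscribed-ellipsoid method (Tarasov et al., 1988; Khachiyan, 1990).
- The value update is the Taylor correction of Chayti and Fakhouri.
- The lower bound uses a chain in the style of Carmon et al. (2020), with a smooth selector of the last active coordinate as in Arjevani et al. (2023).
- It hides information through random signs (Nemirovski and Yudin, 1983; Braun et al., 2017) and decreasing offsets (Nemirovski, 1994).

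## 2 Problem Setup and Assumptions

**Notation.** Vector norms are Euclidean unless marked otherwise, and $\|v\|_S^2:=v^\top Sv$. The letters $c$ and $C$ denote small and large absolute constants, which may change between occurrences.

**Generalized Frank–Wolfe gap.** As in the two papers above, stationarity is measured by
$$\hat\Delta(y):=\varphi(y)-\min_{x\in\mathcal X}F\big(f(y)+\nabla f(y)(x-y)\big).\tag{3}$$

### 2.1 Assumptions

**Assumption 1 (Domain).** $\mathcal X$ is convex and compact, with diameter at most $D$. It is accessed through a starting point $y_0\in\mathcal X$ and an oracle $\mathrm{LMO}(w)\in\arg\min_{x\in\mathcal X}\langle w,x\rangle$. With $\varphi^*:=\min_{\mathcal X}\varphi$, we have $\varphi(y_0)-\varphi^*\le\Phi$.

**Assumption 2 (Outer function).** $F:\mathbb R^n\to\mathbb R$ is known, convex, and $L_F$-Lipschitz.

**Assumption 3 (Inner map).** On $\mathcal X$, $\|\nabla f\|_{\rm op}\le G$. The Jacobian $\nabla f$ is $L$-Lipschitz in operator norm and $L_J$-Lipschitz in Frobenius norm, with $L\le L_J\le\sqrt n\,L$.

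**Discussion of the assumptions.** The choice $L_J=\sqrt n\,L$ is always valid. We take $F$ independent of $x$, as Chayti and Fakhouri do when they count LMO calls.

### 2.2 The Complexity Parameter

The cost of decreasing the objective by $\epsilon$ will turn out to be
$$\mathcal C(\epsilon):=\frac{L_FLD^2}{\epsilon}+n^{1/3}\Big(\frac{L_FL_JD^2}{\epsilon}\Big)^{2/3}.\tag{4}$$

## 3 Algorithm

Let $F_\mu$ be the Moreau envelope of $F$ with $\mu:=\epsilon/L_F^2$. It is convex, $L_F$-Lipschitz, and $1/\mu$-smooth, and $0\le F-F_\mu\le\epsilon/2$. Set
$$Q:=\max\Big\{n+1,\ \frac{100L_FLD^2}{\epsilon},\ 22\,n^{1/3}\Big(\frac{L_FL_JD^2}{\epsilon}\Big)^{2/3}\Big\},\qquad H(V):=\frac{Q^2}{D^2}I+\frac{QL_F^2}{\epsilon^2}V^\top V\tag{5}$$
for $V\in\mathbb R^{n\times d}$.

The method stores a pool $\mathcal A=(v_1,v_2,\dots)$ of points of $\mathcal X$. For a probability vector $\theta$, write $x_\theta:=\sum_i\theta_iv_i$. With $\hat v:=(v,1)$, $H:=H(V)$, and $M:=\mathrm{diag}(H^{-1},0)$, define the *spread*
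$$\mathcal I_V(\theta):=\inf_{S\succ0}\Big\{\sum_i\theta_i\|\hat v_i\|_S+\tfrac12\mathrm{tr}(MS)-\tfrac12\log\det S\Big\}+\tfrac12\log\det H-\tfrac{d+1}{2}.\tag{6}$$
As an infimum of affine functions, it is concave and upper semicontinuous in $\theta$. Atoms of weight zero do not affect it.

Given estimates $z_k$ of $f(y_k)$ and $V_k$ of $\nabla f(y_k)$, the *master problem* is the convex program
$$\min_\theta\ g_k(x_\theta)-\mathcal I_{V_k}(\theta),\qquad g_k(x):=\frac Q\epsilon F_\mu\big(z_k+V_k(x-y_k)\big)+\frac{Q^2}{2D^2}\|x-y_k\|^2.\tag{7}$$
Solving it requires no access to $\mathcal X$ or $f$.

> **Algorithm 1: Volume-regularized compositional Frank–Wolfe**
>
> Start with $\mathcal A=(y_0)$, $\theta_0=(1)$, an estimate $z_0$ of $f(y_0)$, and $\rho_0=0$. For $k=0,1,\dots$:
>
> 1. **Jacobian:** obtain an estimate $V_k$ of $\nabla f(y_k)$.
> 2. **Master:** solve (7). Let $\bar y_k$ be the resulting point and $w_k=\nabla g_k(\bar y_k)$.
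> 3. **LMO:** $v=\mathrm{LMO}(w_k)$.
> 4. **Test:** if $\langle w_k,\bar y_k-v\rangle\le2Q$ and $\|\bar y_k-y_k\|\le D/Q$, return $\bar y_k$.
> 5. **Update:** append $v$ to $\mathcal A$ and solve (7) again to obtain $\theta_{k+1}$. Set $y_{k+1}=x_{\theta_{k+1}}$ and $d_k=Q\|y_{k+1}-y_k\|/D$.
> 6. **Value:** set $z_{k+1}=z_k+V_k(y_{k+1}-y_k)$ and $\rho_{k+1}=\rho_k+(1+d_k^2)/100$. If $\rho_{k+1}>Q$, replace $z_{k+1}$ by a fresh estimate of $f(y_{k+1})$ and reset $\rho_{k+1}=0$.

**Inexact estimates.** A fresh value estimate is *accurate* if its error is at most $\epsilon/L_F$. A Jacobian estimate is *accurate* if its Frobenius error is at most $\epsilon/(100L_FD)$.

## 4 Motivating Examples

**Example 1 (Worst-group risk and CVaR).** Here $n$ is the number of groups and $L_F\le1$. Over a nuclear-norm ball, each iteration of Algorithm 1 needs one top singular pair for its LMO call.

**Example 2 (Exact penalty).** Let $f=(f_0,r)$ and $\varphi=f_0+C\|r\|$. If $r$ is affine, then $L_J=L$. For nonlinear $r$, $L_J$ can be of order $\sqrt n\,L$. Our hard instances have this form.

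## 5 Convergence Analysis

Proofs are in Appendices A–D.

### 5.1 Non-Convex Convergence

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold and the estimates are accurate. Then Algorithm 1 returns $y\in\mathcal X$ with $\hat\Delta(y)\le8\epsilon$ within*
$$K:=15\,Q\Big(\frac\Phi\epsilon+5\Big)+15\,n\log\Big(2+\frac{L_FGD}{\epsilon}\Big)\tag{8}$$
*iterations, where $Q=O(\mathcal C(\epsilon)+n)$. It requests at most $1+K/(100Q)$ fresh value estimates.*

**Proof sketch.** The dual of (7) inscribes an ellipsoid in the cone of affine functions that are nonnegative on the pool. The LMO either certifies a small gap or cuts off the center of this ellipsoid, and a cut lowers the master value by $\log\frac98$. A step of length $D/Q$ changes the Jacobian, and thereby changes the spread by $O(\sqrt n\,L_FL_JD^2/(Q^{3/2}\epsilon))$. Keeping this below the gain from a cut produces the exponent $2/3$.

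### 5.2 A Matching Lower Bound

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\Phi\le L_FLD^2$, $\epsilon\le c\Phi$, $L\le L_J\le\sqrt n\,L$, and*
$$n\log^4(L_FLD^2/\epsilon)\le c\,\mathcal C(\epsilon).$$
*Then there exist $d$, $F$, $f$, and a finite family of triples $(\mathcal X,\mathrm{LMO},y_0)$ satisfying Assumptions 1–3 with $G=LD$, for which the following holds. Every randomized algorithm that knows $F$ and $f$ and makes at most $c\,\mathcal C(\epsilon)\Phi/\epsilon$ LMO calls fails, on some member of the family and with probability at least $2/3$, to output $y\in\mathcal X$ with $\hat\Delta(y)\le\epsilon$.*

The output need not lie in the convex hull of the oracle's answers. Under these hypotheses, Theorems 1 and 2 match up to an absolute constant.

**Proof sketch.** Take all constants equal to one and $L_J=\sqrt n$. The instance has about $1/(\epsilon t)$ stages. Each moves a distance $t$, lowers the objective by $\epsilon t$, and turns the Jacobian onto a fresh $n$-dimensional block with gain $t$.

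In each block, about $n$ decoy atoms with unknown signs hide one key atom, which opens the next stage. Weight $t$ on decoys creates a residual of at least $t^2/\sqrt n$. Under a quadratic penalty of curvature $1/\epsilon$, this residual costs $t^4/(n\epsilon)$. That exceeds the reward $\epsilon t$ once $t\gtrsim(n\epsilon^2)^{1/3}$, so the key is needed. The total is $n/(\epsilon t)=n^{2/3}\epsilon^{-5/3}$ calls.

The difficulty is to exclude unintended stationary points, and two devices do so.

- The gap (3) ignores residuals below $\epsilon$. We add a variable whose stationarity forces the multiplier to behave as it would under the quadratic penalty.
- Decoys already in use could resist the increase of the Jacobian. We give them a price that falls as the gain rises.

### 5.3 Consequences

**Corollary 1 (The worth of a GLMO call).** *Let $L_F=L=G=D=\Phi=1$ and $L_J=\sqrt n$, let $d$ be unrestricted, and let $\epsilon\le c$. The LMO complexity of reaching gap $\epsilon$ is given by (2) when $n\le c\,\epsilon^{-2}\log^{-12}(1/\epsilon)$, and is $\tilde\Theta(\epsilon^{-3})$ otherwise. The GLMO complexity is $\Theta(\epsilon^{-2})$ for every $n$.*

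In the first range, a GLMO call is thus worth $\Theta(1+(n^2\epsilon)^{1/3})$ LMO calls. In Example 2 with $n=1/\epsilon$, affine constraints need $O(\epsilon^{-2})$ calls, while nonlinear constraints need $\Theta(\epsilon^{-7/3})$.

**Corollary 2 (Heavy-tailed noise).** *Suppose fresh samples give unbiased estimates of $f$ and $\nabla f$. Suppose their errors have moments of orders $r_f,r_g\in(1,2]$ bounded by $\sigma_f^{r_f}$ and $\sigma_g^{r_g}$, in Frobenius norm for the Jacobian. With probability at least $1-\delta$, Algorithm 1 with median-of-means estimates reaches gap $8\epsilon$ using at most $K$ LMO calls and*
$$O\bigg(\Big[K\Big(1+\frac{L_FD\sigma_g}{\epsilon}\Big)^{\frac{r_g}{r_g-1}}+\frac KQ\Big(1+\frac{L_F\sigma_f}{\epsilon}\Big)^{\frac{r_f}{r_f-1}}\Big]\log\frac K\delta\bigg)$$
*samples.*

For fixed $n$ and $r_f\ge2-1/r_g$, the sample exponent is $(3r_g-2)/(r_g-1)$, the same as in Chayti and Fakhouri.

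**Corollary 3 (Convex convergence).** *Suppose $F(f(y)+\nabla f(y)(x-y))\le\varphi(x)$ for all $x,y\in\mathcal X$. Then restarting Algorithm 1 gives primal error $\epsilon$ in $O\big(\mathcal C(\epsilon)+n\log^2(2+L_FGD/\epsilon)\big)$ LMO calls.*

### 5.4 Summary of Results

The table lists the calls needed for gap $\epsilon$ on non-convex problems, in the first range of Corollary 1.

| Method | Oracle | Calls |
|---|---|---|
| Vladarean et al. (2023), constant step | GLMO | $O(\epsilon^{-2})$ |
| The same, with dual cutting planes | LMO | $\tilde O(n\epsilon^{-2})$ |
| Smoothing and Frank–Wolfe | LMO | $O(\epsilon^{-3})$ |
| Chayti and Fakhouri (2026), stochastic | LMO | $O(\epsilon^{-6})$ |
| **This work**, exact or stochastic | LMO | $O(\epsilon^{-2}+n^{2/3}\epsilon^{-5/3})$ |
| **This work**, any algorithm | LMO | $\Omega(\epsilon^{-2}+n^{2/3}\epsilon^{-5/3})$ |

## 6 Conclusion

One ordinary linear minimization per iteration matches the generalized oracle as long as the inner map has $O(\epsilon^{-1/2})$ components. Beyond that threshold, a nonlinear inner map imposes an overhead of $(n^2\epsilon)^{1/3}$ that no algorithm can avoid, until the overhead saturates near $1/\epsilon$.

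**Limitations and Future Work.** We count oracle calls and assume that (7) is solved exactly; we have not studied running time. The lower bound needs large $d$ and loses logarithms near $n=\epsilon^{-2}$. It does not cover parameters for which $n$ dominates $\mathcal C(\epsilon)$. We do not claim that the sample count of Corollary 2 or the convex bound of Corollary 3 is optimal.

## Appendix A: Auxiliary Lemmas

**Lemma 1 (Range and sensitivity of the spread).** *The spread is invariant under translations of the pool, and*
$$0\le\mathcal I_V(\theta)\le Q+n\log\Big(1+\frac{L_FD\|V\|_{\rm op}}{\epsilon}\Big),\qquad|\mathcal I_V(\theta)-\mathcal I_{V'}(\theta)|\le\frac{L_FD}{2\epsilon}\sqrt{\frac nQ}\,\|V-V'\|_F.$$

*Proof.* Substitute $\theta_i\|\hat v_i\|_S=\inf_{\alpha_i>0}\frac12(\alpha_i\|\hat v_i\|_S^2+\theta_i^2/\alpha_i)$ in (6). For fixed $\alpha$, the best $S$ is $(M+\sum_i\alpha_i\hat v_i\hat v_i^\top)^{-1}$. A Schur complement then gives
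$$2\,\mathcal I_V(\theta)=\inf_{\alpha>0}\Big\{\sum_i\frac{\theta_i^2}{\alpha_i}+\log\|\alpha\|_1+\log\det(I+H\Sigma_\alpha)\Big\}.\tag{9}$$
Here $\Sigma_\alpha:=\sum_i\alpha_i(v_i-\bar v)(v_i-\bar v)^\top$, and $\bar v$ is the $\alpha$-weighted mean of the pool. This proves translation invariance. It also proves nonnegativity, since $\sum_i\theta_i^2/\alpha_i\ge1/\|\alpha\|_1$.

Write $H=aI+bV^\top V$, so that $\sqrt{b/a}=L_FD/(\epsilon\sqrt Q)$. Let $N:=\Sigma_\alpha(I+a\Sigma_\alpha)^{-1}\preceq I/a$ and $Y:=\sqrt b\,VN^{1/2}$. Then
$$\log\det(I+H\Sigma_\alpha)=\log\det(I+a\Sigma_\alpha)+\log\det(I_n+YY^\top).$$
Let $\alpha\to\theta/Q$. In the limit, the first two terms of (9) sum to at most $Q$, and $\log\det(I+a\Sigma_\alpha)\le a\,\mathrm{tr}\,\Sigma_\alpha\le Q$. Also $\log\det(I_n+YY^\top)\le2n\log(1+\sqrt{b/a}\,\|V\|_{\rm op})$. This proves the upper bound.

The gradient of $Y\mapsto\frac12\log\det(I_n+YY^\top)$ is $(I_n+YY^\top)^{-1}Y$. Its singular values are at most $1/2$, so its Frobenius norm is at most $\sqrt n/2$. Since $\|Y-Y'\|_F\le\sqrt{b/a}\,\|V-V'\|_F$ for every $\alpha$, the last claim follows. ∎

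**Lemma 2 (Progress from one cut).** *Let $g$ be differentiable and strongly convex on $\mathbb R^d$, and suppose $\frac12x^\top H(V)x-g(x)$ is convex. Let $W(\mathcal A):=\min_\theta\{g(x_\theta)-\mathcal I_V(\theta)\}$ be attained at $\bar\theta$, and put $\bar x:=x_{\bar\theta}$. If $\langle\nabla g(\bar x),\bar x-v\rangle\ge2Q$, then*
$$W(\mathcal A\cup\{v\})\le W(\mathcal A)-\log\tfrac98.$$

*Proof.* Translate so that $v_1=0$. Then $\|v_i\|\le D$ for all $i$.

**Step 1: duality.** For $p=(w,w_0)\in\mathbb R^{d+1}$ and $S\succ0$, consider maximizing
$$\mathcal D(p,S):=-w_0-g^*(w)+\tfrac12\log\det S-\tfrac12\mathrm{tr}(MS)\quad\text{subject to}\quad\|\hat v_i\|_S\le\langle p,\hat v_i\rangle\ \text{ for all }i.$$
In the variables $(p,S^{1/2})$ this is a concave program, and it is strictly feasible for large $w_0$. Maximizing its Lagrangian over $w_0$ forces the multipliers $\theta$ to sum to one. Maximizing over $w$ and $S$ then gives $g(x_\theta)-\mathcal I_V(\theta)$ plus a constant independent of the pool. By strong duality, the optimal value is $W(\mathcal A)$ plus that constant.

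The maximum is attained. The first constraint gives $w_0\ge\sqrt{S_{d+1,d+1}}$. With $S^\circ$ the leading $d\times d$ block of $S$, it follows that
$$\mathcal D\le(\log w_0-w_0)-g^*(w)+\tfrac12\big(\log\det S^\circ-\mathrm{tr}(H^{-1}S^\circ)\big).$$
Since $g^*$ is strongly convex, feasible superlevel sets are bounded. On them $\det S$ is bounded away from zero, so they are compact.

Let $(p,S)$ be optimal. The optimality conditions with multiplier $\bar\theta$ are
$$w=\nabla g(\bar x),\qquad S^{-1}=M+\Gamma,\qquad\langle w,\bar x\rangle+w_0=\mathrm{tr}(S\Gamma),\qquad\text{where }\Gamma:=\sum_i\frac{\bar\theta_i\,\hat v_i\hat v_i^\top}{\|\hat v_i\|_S}.$$

**Step 2: the center is cut off.** Let $\Pi$ be the orthogonal projector onto $\ker V\times\{0\}$. It commutes with $M$, and $I-\Pi$ has rank at most $n+1$. Hence
$$\mathrm{tr}\big((I-\Pi)S\Gamma\big)=\mathrm{tr}\big((I-\Pi)(I-SM)\big)\le n+1\le Q.$$
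Moreover $S^{-1}\succeq M\succeq(D/Q)^2\Pi$, so $\|\Pi S\Pi\|_{\rm op}\le(Q/D)^2$. By Cauchy–Schwarz,
$$\mathrm{tr}(\Pi S\Gamma)\le\sum_i\bar\theta_i\|\Pi\hat v_i\|_S\le Q.$$
Therefore $\langle p,\hat v\rangle=\mathrm{tr}(S\Gamma)-\langle w,\bar x-v\rangle\le0$.

**Step 3: the value drops.** Let $(p',S')$ be feasible for the enlarged pool. Write $U=S^{1/2}$, $S'=UB^2U$ with $B\succ0$, and $p'-p=U\delta$. Put $\bar p=(p+p')/2$ and
$$S_1:=U\Big(\frac{I+B}2\Big)^2U,\qquad S_2:=U\Big(B+\frac{\delta\delta^\top}4\Big)U.$$

Both pairs $(\bar p,S_j)$ are feasible for the old pool. For $S_1$ this is the triangle inequality. For $S_2$, with $q=U\hat v_i$,
$$\langle\bar p,\hat v_i\rangle^2=\langle p,\hat v_i\rangle\langle p',\hat v_i\rangle+\tfrac14\langle\delta,q\rangle^2\ge\|q\|\,\|Bq\|+\tfrac14\langle\delta,q\rangle^2\ge\|\hat v_i\|_{S_2}^2.$$

Next, $S_j\preceq\frac12(S+S')+\frac14(p'-p)(p'-p)^\top$ for $j=1,2$. The rank-one term costs at most $\frac18\|p'-p\|_M^2$ in $\mathcal D$. The midpoint gains at least this much, because $g^*$ is $1$-strongly convex in the norm $\|\cdot\|_{H^{-1}}$. So $\mathcal D(p,S)\ge\mathcal D(\bar p,S_j)$ implies
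$$\mathcal D(p,S)-\mathcal D(p',S')\ge\log\frac{\det S_j}{\sqrt{\det S\det S'}}.$$

Let $\lambda:=\lambda_{\min}(B)$. For $j=1$ the ratio is at least $(1+\lambda)^2/(4\lambda)$. For $j=2$ it equals $1+\frac14\delta^\top B^{-1}\delta$. Step 2 and the new constraint give $\langle\delta,U\hat v\rangle\ge\|BU\hat v\|$. Hence $\|B^{-1}\delta\|\ge1$, and so $\delta^\top B^{-1}\delta\ge\lambda$.

The first ratio is at least $9/8$ when $\lambda\le1/2$, and the second is at least $9/8$ when $\lambda\ge1/2$. ∎

## Appendix B: Proof of Theorem 1

**Value error.** One Taylor update increases $L_F\|z-f(y)\|$ by at most
$$\frac{\epsilon\,d_k}{100Q}+\frac{L_FLD^2d_k^2}{2Q^2}\le\frac{\epsilon(1+d_k^2)}{100Q}.$$
Thus $L_F\|z-f(y)\|\le\epsilon(1+\rho/Q)$ at all times. In particular, it is at most $2\epsilon$ at the start of each iteration.

**Potential.** Let
$$\Psi_k:=\frac Q\epsilon F_\mu(z_k)-\mathcal I_{V_k}(\theta_k)+3\rho_k.$$
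The first two terms are the objective of (7) at $\theta_k$. Suppose iteration $k$ does not stop. Then the solves in steps 2 and 5 lower this objective by at least $\log\frac98$:

- If $\|\bar y_k-y_k\|>D/Q$, strong convexity of $g_k$ gives a decrease of at least $1/2$ in step 2.
- Otherwise $\langle w_k,\bar y_k-v\rangle>2Q$, and Lemma 2 applies to step 5.

Four further changes lead to $\Psi_{k+1}$:

- Dropping the quadratic term of $g_k(y_{k+1})$ subtracts $d_k^2/2$.
- The counter adds $3(1+d_k^2)/100$.
- A refresh changes $\frac Q\epsilon F_\mu(z)$ by at most $2Q+\rho\le3\rho$, which the reset of the counter offsets.
- We have $\|V_{k+1}-V_k\|_F\le L_JDd_k/Q+\epsilon/(50L_FD)$. By Lemma 1 and $22^{3/2}>100$, the spread changes by at most $(1+d_k/2)/100$.

Adding these,
$$\Psi_{k+1}-\Psi_k\le-\log\frac98-\frac{d_k^2}2+\frac{4+d_k/2+3d_k^2}{100}\le-\frac{1+d_k^2}{15}.\tag{10}$$
The value error bound and Lemma 1 give
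$$\Psi_0-\Psi_k\le Q(\Phi/\epsilon+4.5)+n\log(2+L_FGD/\epsilon).$$
Hence $\sum_k(1+d_k^2)\le K-1$, summed over the iterations that do not stop. This bounds the number of iterations. It also bounds the number of refreshes, because each one uses up more than $100Q$ of the sum.

**Gap at termination.** The gradient of the quadratic term of $g_k$ has norm at most $Q/D$ at $\bar y_k$. By the test and convexity, $\bar y_k$ therefore minimizes $F_\mu(z_k+V_k(\cdot-y_k))$ over $\mathcal X$ to within $3\epsilon$. It minimizes $F(z_k+V_k(\cdot-y_k))$ to within $3.5\epsilon$.

On $\mathcal X$, the latter function differs from the exact model at $\bar y_k$ by at most
$$2\epsilon+\frac{\epsilon}{100}+\frac32L_FLD\|\bar y_k-y_k\|\le2.025\,\epsilon.$$
So $\hat\Delta(\bar y_k)\le3.5\epsilon+4.05\epsilon\le8\epsilon$. ∎

## Appendix C: Proof of Theorem 2

By scaling, assume $L_F=L=D=1$. It suffices to build instances whose constants are within absolute factors of the required ones and for which gap $\epsilon/2$ is hard. A further rescaling then changes $\epsilon$ and $\Phi$ only by absolute factors. Notation in this appendix is independent of Section 3.

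### C.1 The objective

Let $\Lambda:=\log^2(1/\epsilon)$ and $R:=2\epsilon$. We fix three smooth functions.

- The *step* $\chi$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In between, $\chi(\tau)=(1+e^{1/\tau-1/(1-\tau)})^{-1}$.
- The *ramp* $\varrho$ is odd, with $0\le\varrho'\le1$, $\varrho'=1$ on $[-9,9]$, and $\varrho'=0$ outside $[-10,10]$.
- The *cutoff* $\psi(\omega):=\chi(2-\|\omega\|^2)\,\omega$ is the identity on the unit ball.

Put $C_\psi:=\sup_\omega(\|\psi(\omega)\|+\|\nabla\psi(\omega)\omega\|)$ and $c_0:=1/(4C_\psi^2)$.

Near zero, $\chi'\le C\chi/\tau^2$, $|\chi''|\le C\chi/\tau^4$, and $1/\tau\le2+\log(1/\chi)$. Consequently
$$|\chi'|+|\chi''|\le C\chi^{3/4},\qquad\chi'\le C(\Lambda\chi+\epsilon^2),\tag{11}$$
where the second bound follows by treating $\chi\ge\epsilon^4$ and $\chi<\epsilon^4$ separately.

The construction has real parameters $\beta,t$ and integer parameters $m,T$. With $\bar\kappa:=1+\beta^2t^2/R$, we require
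$$0\le\beta\le c_0,\qquad2\sqrt\epsilon\le t\le\frac{c}{\Lambda^2},\qquad1\le m\le\frac{t\bar\kappa}{8\epsilon},\qquad2\le T\le\frac1{\epsilon t}.\tag{12}$$

There are $TN_0$ *cells*, where $N_0$ is chosen last. Cell $i$ has scalars $\zeta_i$ (memory), $s_i$ (switch), $p_i$ (pointer), $a_i$ (amplitude), $b_i$ (weight), and a vector $u_i\in\mathbb R^m$. There are also global variables $b_0\in\mathbb R$ and $\omega\in\mathbb R^m$. The Euclidean coordinates of $x$ are
$$\big(\sqrt{\epsilon t}\,\zeta_i,\ ts_i,\ tp_i,\ ta_i,\ b_i,\ u_i\big)_i,\qquad b_0,\qquad t\omega.$$
Partial derivatives such as $\partial_{s_i}$ and $\nabla_\omega$ refer to the unscaled symbols. Define
$$\pi_i(v):=\chi(v_i-2)\,\chi\Big(1-\sum_{j>i}\chi(v_j-1)\Big),$$
$$\kappa(\tau):=1+\frac{\beta^2t^2\chi(\tau-2)^2}{R},\qquad P(\tau):=8\epsilon\Big[\Big(\frac{\bar\kappa}{\kappa(\tau)}\Big)^{3/4}-1\Big].$$
At most one selector $\pi_i(v)$ is nonzero, since $\pi_i(v)>0$ forces $v_i>2$ and $v_j<2$ for all $j>i$. Where $\pi_i$ vanishes, so do all its derivatives. The price $P$ is nonnegative, constant on $(-\infty,2]$, and zero on $[3,\infty)$.

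Let $h:=\beta t^2\sum_i\pi_i(s)\,\psi(u_i/t)$ and $r:=h+R\omega$. With a large absolute constant $A$, set
$$\begin{aligned}f_0:={}&A\epsilon t\sum_i\Big[\big(\chi(s_i)+\chi(p_i)\big)(2-\zeta_i)_+^2-\chi(\zeta_i)\varrho(\zeta_i)\Big]-6\epsilon t\sum_i\pi_i(\zeta)\big(\varrho(s_i)+\varrho(a_i)\big)\\&+P(0)b_0+\sum_i\big(P(s_i)-P(0)\big)b_i+\frac12\|u\|^2+\frac{\epsilon t}2\|s\|^2+\frac R2\|\omega\|^2-\langle\psi(\omega),r\rangle.\end{aligned}\tag{13}$$
The instance is $f:=(f_0,r)$ and $F(f_0,r):=f_0+C_\psi\|r\|$, with $m+1$ components.

If $\beta=0$, we delete $\omega$ and $r$, which leaves one component. Everything below then holds with $\omega$, $r$, and the multiplier of $r$ set to zero.

**Lemma 3 (Regularity).** *On the convex set $\{\|x\|\le20,\ \zeta_i\ge-1\text{ for all }i\}$, Assumption 3 holds with $G,L\le C$ and $L_J\le C(1+\beta\sqrt m)$, independently of $N_0$.*

*Proof.* Where $\pi_i>0$, (11) gives $\sum_{j>i}\chi'(v_j-1)^2\le C\sum_{j>i}\chi(v_j-1)\le C$. So $\pi_i$ has gradient and Hessian of norm at most $C$.

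The first sum in (13) has a block-diagonal Hessian almost everywhere, and the second has at most one active term. Both have amplitude $\epsilon t$ and Euclidean length scales at least $\sqrt{\epsilon t}$. Their gradients are therefore $C$-Lipschitz.

The map $h$ has one active term, amplitude $\beta t^2$, and length scale $t$. Its derivatives of orders $0,1,2$ have operator norms at most $C\beta t^2$, $C\beta t$, $C\beta$. Together with $R\le t^2$, this controls the last four terms of (13).

For the price, write $\chi$ for $\chi(\tau-2)$. By (11),
$$|(\kappa^{-3/4})''|\le C(\bar\kappa-1)\,\chi^{3/2}\kappa^{-7/4}\le C\bar\kappa^{1/4}.$$
Hence $|P|,|P'|,|P''|\le C\epsilon\bar\kappa\le Ct^2$, and the price terms have a bounded block-diagonal Hessian.

Finally $\|\nabla f(0)\|_{\rm op}\le C$, and $\nabla r$ has $m$ rows and is $C\beta$-Lipschitz in operator norm. ∎

### C.2 The feasible set

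Split the cells into $T$ consecutive groups of size $N_0$. The hidden data are one *selected* cell $\iota_k$ in each group and sign vectors $\xi_1,\dots,\xi_{T-1}\in\{\pm1\}^m$. From now on the subscript $k$ refers to cell $\iota_k$.

Let $\mathcal B$ be the convex hull of the following atoms in the variables $(b_0,b,a,p,u)$. Unlisted coordinates are zero.

- The origin, and the point with $b_0=1$.
- *Decoys*, for $k<T$ and $j\le m$: $\ b_0=b_k=1$ and $(ta_k,u_k)=\pm(\xi_{kj},e_j)$.
- *Keys*, for $k<T$: $\ b_0=b_k=ta_k=tp_{k+1}=1$.

On $\mathcal B$ we have
$$\|u_k\|_1\le b_k,\qquad\sum_{k=1}^Tb_k\le b_0\le1,\qquad p_k\ge0,\qquad a_k=p_{k+1}+\langle\xi_k,u_k\rangle/t\quad(k<T).\tag{14}$$

Let $\bar{\mathcal X}$ consist of the points that vanish on unselected cells and lie in
$$\mathcal B\times\big\{\zeta\ge0,\ \zeta_1=9,\ \|\zeta\|\le12/\sqrt{\epsilon t}\big\}\times\big\{s\ge0,\ \|s\|\le2/t\big\}\times\big\{\|\omega\|\le1/t\big\}.$$
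All its points have norm at most $17$. The starting point $y_0$ has $\zeta_1=9$ and all other variables zero.

We have $\varphi(y_0)\le0$. On $\bar{\mathcal X}$ the price terms have a nonnegative sum, and $C_\psi\|r\|\ge\langle\psi(\omega),r\rangle$. Hence $\varphi\ge-CT\epsilon t$ there.

**Lemma 4 (No early stationary points).** *If $x\in\bar{\mathcal X}$ has gap at most $\epsilon$ relative to $\bar{\mathcal X}$, then $\zeta_T\ge3$.*

*Proof.* By the minimax theorem, there is $\lambda$ with $\|\lambda\|\le C_\psi$ such that $\ell:=f_0+\langle\lambda,r\rangle$ satisfies
$$\big(C_\psi\|r\|-\langle\lambda,r\rangle\big)+\langle\nabla\ell(x),x-x'\rangle\le\epsilon\qquad\text{for all }x'\in\bar{\mathcal X}.\tag{15}$$
The bracket is nonnegative, and the four factors of $x'$ can be chosen independently.

Put $\nu:=\lambda-\psi(\omega)$, so that $\|\nu\|\le2C_\psi$. The map $h$ enters $\nabla\ell$ as $\nabla h^\top\nu$. For $v\in\mathcal B$, write $\ell'(v):=\langle\nabla\ell(x),v\rangle$. Let $x_{\mathcal B}$ be the $\mathcal B$-component of $x$.

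**Step 1: the multiplier is determined by the residual.** The derivative of $h$ along $u$ equals $h$ unless the active cell has $\|u_i\|>t$. It therefore differs from $h$ by at most $\beta C_\psi\|u\|^2$. Using $\beta\le c_0$, (14), and $a\varrho'(a)\le10$,
$$\ell'(x_{\mathcal B})\ge\tfrac12\|u\|^2+\sum_kP(s_k)b_k+\langle\nu,h\rangle-60\epsilon t.\tag{16}$$
Also $\nabla_\omega\ell=R\omega-\nabla\psi(\omega)^\top r+R\nu$. It follows that
$$C_\psi\|r\|-\langle\lambda,r\rangle+\langle\nabla_\omega\ell,\omega\rangle+\langle\nu,h\rangle=R\|\omega\|^2+C_\psi\|r\|-\big\langle\psi(\omega)+\nabla\psi(\omega)\omega,\,r\big\rangle\ge R\|\omega\|^2.$$
Apply (15) with $x'_{\mathcal B}=0$ and $\omega'=0$. This gives
$$R\|\omega\|^2+\tfrac12\|u\|^2+\sum_kP(s_k)b_k\le2\epsilon.\tag{17}$$

So $\|\omega\|\le1$ and $\|u\|\le2\sqrt\epsilon\le t$, and both cutoffs act as the identity. Thus $h=\sum_i\gamma_iu_i$, with gains $\gamma_i:=\beta t\,\pi_i(s)$, and $\nabla_\omega\ell=R\nu-h$. Since $\omega$ can move by $1/(2t)$ in any direction, (15) yields
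$$\nu=h/R+e,\qquad\|e\|\le t.\tag{18}$$

Hence $\langle\nu,h\rangle\ge-Rt^2/4$. From $\ell'(x_{\mathcal B})\le\epsilon$ and (16), we also have $\langle\nu,h\rangle\le2\epsilon$. Using (15) and (16) once more,
$$|\langle\nu,h\rangle|\le2\epsilon,\qquad\ell'(v)\ge\ell'(x_{\mathcal B})-\epsilon\ge-2\epsilon\quad\text{for all }v\in\mathcal B.\tag{19}$$
Apply the second bound to the decoys, with both signs. Since $|\partial_{a_k}\ell|\le6\epsilon t$,
$$\|u_k+\gamma_k\nu\|_\infty\le P(s_k)+8\epsilon\qquad(k<T).\tag{20}$$

**Step 2: switches and memories can be increased.** Suppose $\pi_i(s)>0$. Only $T\le\epsilon^{-2}$ switches can be nonzero, so (11) gives $\sum_{j>i}\chi'(s_j-1)\le C\Lambda$. Applying (11) also to the two factors of $\pi_i$,
$$\|\nabla_s\gamma_i\|_1\le C\Lambda\,(\Lambda\gamma_i+t\epsilon^2).\tag{21}$$
Similarly, $|P'|=\frac34(P+8\epsilon)\kappa'/\kappa\le C\Lambda(P+8\epsilon)$. These derivatives vanish in every coordinate with $s_j\ge3$.

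Take $s'=0$ in (15), and use (14), (17), and (19). We obtain
$$\epsilon\ge\langle\nabla_s\ell,s\rangle\ge\epsilon t\|s\|^2-C\Lambda^2\epsilon.$$
By (12), $\|s\|\le1/t$. Any selected switch can therefore be increased by $1/t$, and (15) gives
$$\partial_{s_k}\ell\ge-\epsilon t.\tag{22}$$

For the memories, $\partial_{\zeta_j}\ell=0$ whenever $\zeta_j>10$. Clip all memories at $10$ and add $1/\sqrt{\epsilon t}$ to one $\zeta_k$ with $k\ge2$. The result is feasible, because $T\le1/(\epsilon t)$. So
$$\partial_{\zeta_k}\ell\ge-\epsilon\sqrt{\epsilon t}\ge-\epsilon t^{3/2}\qquad(k\ge2).\tag{23}$$

**Step 3: the last active cell has full memory.** Let $k$ be the largest index with $\max\{\zeta_k,s_k,p_k\}\ge1$. It exists because $\zeta_1=9$.

Suppose $\zeta_k<3$, so that $k\ge2$. The first sum of (13) contributes at most $-A\epsilon t$ to $\partial_{\zeta_k}\ell$. The second contributes at most $C\epsilon t$, with $C$ independent of $A$. For $A$ large, this contradicts (23). Hence $\zeta_k\ge3$ and $\pi_k(\zeta)=1$.

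It remains to rule out $k<T$, which we now assume. Since $\zeta_{k+1}<1$, only the first sum contributes to $\partial_{\zeta_{k+1}}\ell$, and its contribution is at most $-2A\epsilon t\,\chi(p_{k+1})$. By (23) and (11),
$$\chi(p_{k+1})\le\sqrt t,\qquad\chi'(p_{k+1})\le Ct^{3/8}.\tag{24}$$

**Step 4: its switch is fully on.** Suppose $s_k<3$. Then
$$\partial_{s_k}\ell=-6\epsilon t+\epsilon t\,s_k+E,\qquad E:=P'(s_k)b_k+\sum_i\partial_{s_k}\gamma_i\,\langle\nu,u_i\rangle.$$
If all gains vanish, then $s_k\le2$ and $E=0$. Otherwise exactly one gain $\gamma=\gamma_i$ is nonzero. Write $\gamma':=\partial_{s_k}\gamma_i$. By (18), $\langle\nu,u_i\rangle=\gamma\|u_i\|^2/R+\langle e,u_i\rangle$. We claim that
$$E\le|\gamma'|\Big(t\|u_i\|-\frac{\gamma}{2R}\|u_i\|^2\Big).\tag{25}$$

If cell $i$ precedes cell $k$, then $s_k<2$, $P'(s_k)=0$, and $\gamma'\le0$. So (25) holds.

Otherwise $i=k$. Then $\gamma'\ge0$ and $\kappa:=\kappa(s_k)=1+\gamma^2/R$, and
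$$P'(s_k)=-\frac{3\gamma\gamma'}{2R\kappa}\big(P(s_k)+8\epsilon\big).$$
By (14) and (20),
$$\big(P(s_k)+8\epsilon\big)b_k\ge\langle u_k+\gamma\nu,u_k\rangle=\kappa\|u_k\|^2+\gamma\langle e,u_k\rangle.$$
Therefore
$$E\le\gamma'\Big[-\frac\gamma{2R}\|u_k\|^2+\Big(1-\frac{3\gamma^2}{2R\kappa}\Big)\langle e,u_k\rangle\Big].$$
Since $0\le\gamma^2/(R\kappa)\le1$, this proves (25).

Now combine (21) and (25) with the bound $t\gamma\|u_i\|-\gamma^2\|u_i\|^2/(2R)\le Rt^2/2$. We get $E\le C\Lambda^2\epsilon t^2\le\epsilon t$. Thus $\partial_{s_k}\ell\le-2\epsilon t$, which contradicts (22).

Hence $s_k\ge3$, so $P(s_k)=0$ and $\gamma_k=\beta t$.

**Step 5: the key has a large gap.** By (18) and (20), $\|\bar\kappa u_k+\beta te\|_\infty\le8\epsilon$. With (12),
$$\|u_k\|_1\le\frac{8m\epsilon+\beta t^2\sqrt m}{\bar\kappa}\le t+\frac{t^{3/2}}2\le2t.$$
Then (14) gives $|a_k|\le3$, so $\varrho'(a_k)=1$. For the key $v$ of cell $k$, (24) now gives
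$$\ell'(v)=P(s_k)-6\epsilon+A\epsilon\,\chi'(p_{k+1})(2-\zeta_{k+1})^2\le-5\epsilon.$$
This contradicts (19). Hence $k=T$. ∎

### C.3 The oracle

Let $\bar{\mathcal X}_k$ be the set of points of $\bar{\mathcal X}$ that vanish on the selected cells after $k$. Its $\mathcal B$-factor is generated by the first two atoms, the decoys of cells $1,\dots,k$, and the keys of cells $1,\dots,k-1$.

Let $\mathbb B$ be the unit ball, $\rho:=c\epsilon$, and $\rho_k:=\rho(T-k)/T$. The feasible set is
$$\mathcal X:=\operatorname{conv}\bigcup_{k=1}^T\big(\bar{\mathcal X}_k+\rho_k\mathbb B\big).$$
We have $\bar{\mathcal X}\subset\mathcal X\subset\bar{\mathcal X}+\rho\mathbb B$, so Lemma 3 applies on $\mathcal X$. The initial suboptimality is at most $CT\epsilon t+\epsilon$.

By Lemma 3, a point with gap at most $\epsilon/2$ in $\mathcal X$ lies within $\rho$ of a point with gap at most $\epsilon/2+C\rho\le\epsilon$ in $\bar{\mathcal X}$. By Lemma 4,
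$$x\in\mathcal X,\quad\hat\Delta(x)\le\epsilon/2\qquad\Longrightarrow\qquad\zeta_T\ge2.\tag{26}$$

On a query $w$, the LMO picks the smallest $k$ that minimizes $\min_{\bar{\mathcal X}_k}\langle w,\cdot\rangle-\rho_k\|w\|$. It returns a minimizer over $\bar{\mathcal X}_k$, shifted by $-\rho_kw/\|w\|$ when $w\ne0$. Ties within $\bar{\mathcal X}_k$ are broken as follows.

- In the three ball-type factors, it takes the minimizer of least norm.
- In $\mathcal B$, it takes the first minimizing atom in a list ordered by cell. Within cell $k$, decoys are ordered by decreasing $|w_{u_{kj}}|$, with remaining ties broken in a fixed way.

**Lemma 5 (Each stage takes $\Omega(m)$ calls).** *Let the hidden data be independent and uniform, and let $N_0$ be large enough. An algorithm making $N\le m(T-1)/8$ calls outputs a point of $\mathcal X$ with $\zeta_T\ge2$ with probability at most $1/3$.*

*Proof.* We compare the true interaction with an idealized one that keeps a *level* $k$, initially $1$.

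**The idealized oracle.** On a query $w$, read the signs $\xi_{kj}$ in the order above until one satisfies $\xi_{kj}w_{a_k}w_{u_{kj}}\ge0$. If none does, reveal $\iota_{k+1}$, raise the level, and repeat with the same $w$. Stop the interaction if the level reaches $T$. Otherwise, answer as the LMO would if only the sets $\bar{\mathcal X}_1,\dots,\bar{\mathcal X}_k$ were available.

This answer depends only on revealed data. Indeed, the better of the two decoys at the stopping index $j$ has value
$$w_{b_0}+w_{b_k}-|w_{a_k}|-|w_{u_{kj}}|,\tag{27}$$
and no later decoy of that cell has a smaller value.

Each newly read sign ends the scan with conditional probability at least $1/2$. So $N$ queries read at most $2N$ new signs in expectation. Reaching level $T$ requires reading $m(T-1)$ signs. By Markov's inequality, this has probability at most $1/4$.

**Coupling.** Let $\eta:=\rho/(20T)$. Call a query *lucky* if its component on the selected cells beyond the level reached after its scan has norm greater than $\eta\|w\|$. Define a lucky output in the same way.

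In the idealized interaction, those cells are still uniform in their groups. The expected squared norm of the component is therefore at most $\|w\|^2/N_0$. So some query or the output is lucky with probability at most $(N+1)/(N_0\eta^2)$. We choose $N_0$ to make this at most $1/12$.

Consider a query at level $k<T$ that is not lucky. Setting the selected cells after $k$ to zero changes $\langle w,x\rangle$ by at most $17\eta\|w\|$ for $x\in\bar{\mathcal X}$. This operation maps the ball-type factors into those of $\bar{\mathcal X}_k$. It maps all atoms of later cells to the atom with $b_0=1$ alone. It maps key $k$ to a point of value $w_{b_0}+w_{b_k}+w_{a_k}$, which is at least (27). Hence
$$\min_{\bar{\mathcal X}}\langle w,\cdot\rangle\ge\min_{\bar{\mathcal X}_k}\langle w,\cdot\rangle-17\eta\|w\|.$$
Consecutive radii differ by $20\eta$, so the true LMO picks an index at most $k$. It therefore gives the idealized answer.

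With probability at least $2/3$, the two interactions agree, the level stays below $T$, and the output is not lucky. A point of $\mathcal X$ with $\zeta_T\ge2$ would be lucky, because its norm is at most $20$ and $2\sqrt{\epsilon t}>20\eta$. ∎

### C.4 Choice of parameters

Take $T=\lfloor\Phi/(\epsilon t)\rfloor$, so that the initial suboptimality is at most $C\Phi$. By (26) and Lemma 5, at least $c\,m\Phi/(\epsilon t)$ calls are needed on some member of the family.

It remains to satisfy (12) with $m/t\ge c\,\mathcal C(\epsilon)$. Here $\mathcal C(\epsilon)=\epsilon^{-1}+(nL_J^2/\epsilon^2)^{1/3}$.

**Case $nL_J^2\le1/\epsilon$.** Then $\mathcal C(\epsilon)\le2/\epsilon$. Take $\beta=0$, $t=2\sqrt\epsilon$, and $m=\lfloor t/(8\epsilon)\rfloor$, and pad $f$ with zeros to $n$ components.

**Case $nL_J^2>1/\epsilon$.** Then $n^2\ge nL_J^2>1/\epsilon$. Take
$$m=n-1,\qquad\beta=\frac{c_0L_J}{\sqrt n},\qquad t=\Big(\frac{16n\epsilon^2}{\beta^2}\Big)^{1/3}.$$
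We check the requirements in turn.

- Lemma 3 gives a Frobenius constant of at most $CL_J$.
- We have $t\bar\kappa\ge\beta^2t^3/(2\epsilon)=8n\epsilon$, which is the condition on $m$.
- We have $t^3\ge16n\epsilon^2\ge16\epsilon^{3/2}$, so $t\ge2\sqrt\epsilon$.
- Finally, $t=\Theta(n/\mathcal C(\epsilon))$. The hypothesis of the theorem therefore gives $t\le c/\Lambda^2$, and $m/t\ge c\,\mathcal C(\epsilon)$. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** With $L_J=\sqrt n$, we have $\mathcal C(\epsilon)=\epsilon^{-1}+(n/\epsilon)^{2/3}$. In the stated range, $n\log^4(1/\epsilon)\le c\,\mathcal C(\epsilon)$, so Theorems 1 and 2 give (2).

For larger $n$, padding with zeros gives the lower bound $c\,\epsilon^{-3}\log^{-8}(1/\epsilon)$. For the upper bound, $F_\mu\circ f$ has an $O(1/\epsilon)$-Lipschitz gradient. While its classical Frank–Wolfe gap exceeds $\epsilon/2$, a Frank–Wolfe step of size $c\epsilon^2$ lowers it by $c\epsilon^3$. Once that gap is at most $\epsilon/2$, convexity of $F_\mu$ gives $\hat\Delta\le\epsilon$.

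With a GLMO, a step of size $\epsilon$ toward the model minimizer lowers $\varphi$ by at least $\epsilon\hat\Delta-\epsilon^2/2$. So $O(\epsilon^{-2})$ calls suffice. They are also necessary: on the instances with $\beta=0$, $F$ returns its first argument, and the GLMO is an LMO. ∎

**Corollary 2.** Independent centered Euclidean vectors satisfy $\mathbb E\|\sum_iX_i\|^r\le13\sum_i\mathbb E\|X_i\|^r$ for $r\in(1,2]$ (Chayti and Fakhouri, 2026, Lemma 4). A mean of $\lceil(C\sigma/\eta)^{r/(r-1)}\rceil$ samples is therefore within $\eta/3$ of its expectation with probability at least $3/4$.

Form $O(\log(K/\delta))$ such means, and select one that lies within $2\eta/3$ of a majority of them (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). By Hoeffding's inequality, such a mean exists and has error at most $\eta$ with conditional probability at least $1-\delta/(2K)$.

Take a union bound over the first $K$ estimates of each kind, and apply Theorem 1. The implied constant depends only on $r_f$ and $r_g$. ∎

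**Corollary 3.** Under the hypothesis, $\varphi(y)-\varphi^*\le\hat\Delta(y)$. Run Algorithm 1 with $\epsilon_j=2^{-j}L_FGD$ for $j=0,1,\dots$, starting each run at the previous output, until $8\epsilon_j\le\epsilon$. Each run has initial suboptimality at most $16\epsilon_j$. Summing (8) over the runs gives the claim. ∎
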